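# Convexification of φ-regular functions in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** We prove that all real-valued functions with Lipschitz derivative on a Banach space $X$ are locally differences of continuous convex functions (d.c.) if and only if $X$ has an equivalent norm with modulus of convexity of power type 2. When $\varphi(t)/t^2$ is nonincreasing, the same condition is necessary and sufficient for all $\varphi$-regular functions to admit local d.c. approximations at the Hilbert space rate. For UMD spaces we also settle every higher order of smoothness: given $s>2$, all functions of Hölder order $s$ are locally d.c. exactly when $X$ has some cotype $q<\min\{s,4\}$. In particular, all $C^\infty$ functions on an infinite dimensional $L^p$ are locally d.c. if and only if $1<p<4$, and $L^4[0,1]$ carries a quartic polynomial which is d.c. on no ball.

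**Keywords:** $\varphi$-regularity, prox-regularity, d.c. function, modulus of convexity, renorming, UMD space, cotype, polynomial.

## 1. Introduction and preliminaries

In a Hilbert space, many nonconvex functions become convex after the addition of a multiple of $\|\cdot\|^2$. A localized form of this fact underlies the theory of prox-regular functions of Poliquin & Rockafellar (1996) and Bernard & Thibault (2005). Prox-regularity makes sense in any Banach space (Bernard & Thibault, 2004), and Ngai & Théra (2007) enlarged it to $\varphi$-regularity. Their subdifferential characterization holds in all Asplund spaces. Their regularization theorem (Theorem 5 of that paper), however, adds a power of the norm to the function and requires the modulus of convexity to dominate $\varphi$. For prox-regular functions the modulus must then be of power type 2, which excludes $L^p$ for $p>2$. Other kernels are in use (see, e.g., Huynh & Huynh, 2026), and one may hope that a convex function chosen to suit $f$ will do what the norm cannot. This leads to the question whether $f$ is locally a difference of continuous convex functions.

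Duda, Veselý & Zajíček (2003) showed that a renorming of power type 2 makes all $C^{1,1}$ mappings d.c. For mappings into arbitrary Banach spaces the converse is simple, because $x\mapsto(\xi(x)^2)_{\|\xi\|\le1}$ tests all directions at once. The scalar problem is different. Kalton, Konyagin & Veselý (2008) characterized the d.c. quadratic forms and proved that all quadratic forms on $L^p$, $1<p\le\infty$, are d.c. Thus quadratic forms do not detect the modulus of convexity. These authors also considered the spaces on which all real-valued $C^{1,1}$ functions are d.c. To our knowledge, these spaces have not been characterized. On the side of approximation, Cepedello Boiso (1998) characterized superreflexivity by the uniform approximability of Lipschitz functions on balls by differences of bounded convex functions.

We show that a renorming of power type 2 is necessary. Without it, there is a $C^2$ function with bounded second derivative which is d.c. on no ball. More generally, whenever $\varphi(t)/t^2$ is nonincreasing, such a renorming exists exactly when all $\varphi$-regular functions can be approximated locally, within $O(\varphi(r))$, by differences of convex functions of size $O(\varphi(r)/r^2)$.

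We then ask whether smoothness of $f$ can make up for the geometry of $X$. In UMD spaces it can, up to a limit: smoothness of order $s>2$ suffices precisely when $X$ has a cotype smaller than both $s$ and $4$. The necessity of this condition holds in every Banach space.

The rest of this section fixes the notation. Section 2 expresses the d.c. property by means of finite trees. Section 3 contains the characterization for $\varphi$-regular functions, and Section 4 treats smoother functions.

Throughout, $X$ is a real Banach space and $B(x,\rho)$ is an open ball. Let $\mathcal C$ be the set of strictly increasing convex $C^1$ functions $\varphi:\mathbb R_+\to\mathbb R_+$ with $\varphi(0)=\varphi'(0)=0$. Let $f:X\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous and let $\bar x^*$ belong to the Fréchet subdifferential $\partial^Ff(\bar x)$. The localization $T_\delta$ of $\partial^Ff$ is given by
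$$\operatorname{gph}T_\delta=\{(x,x^*):\ x^*\in\partial^Ff(x),\ \|x-\bar x\|<\delta,\ |f(x)-f(\bar x)|<\delta,\ \|x^*-\bar x^*\|<\delta\}.$$
Following Ngai & Théra (2007), $f$ is *$\varphi$-regular at $\bar x$ with respect to $\bar x^*$* if, for some $t,\delta>0$,
$$\langle x^*,y-x\rangle\le f(y)-f(x)+\varphi(t\|y-x\|)\quad\text{for }(x,x^*)\in\operatorname{gph}T_\delta,\ y\in B(\bar x,\delta).\tag{1}$$
Prox-regularity is the case $\varphi(t)=t^2$.

Write $s>1$ as $s=m+\alpha$, with $m$ an integer and $0<\alpha\le1$. A function is *of class $H^s$* if it is $m$ times Fréchet differentiable and $f^{(m)}$ is locally $\alpha$-Hölder. Thus $C^s\subset H^s$ for integer $s$. Polynomials are always continuous. For a polynomial of degree at most $m$, the norms of its homogeneous parts and of their symmetric multilinear forms are at most $C_m$ times its supremum norm on the unit ball.

A *$q$-convex norm* ($q\ge2$) is an equivalent norm whose modulus of convexity is at least $c\varepsilon^q$ for some $c>0$.

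**Theorem 1** (a) (Pisier, 1975) *If $\sum_i\mathbb E\|M_i-M_{i-1}\|^q\le C\,\mathbb E\|M_n-M_0\|^q$ for all finite $X$-valued martingales, then $X$ admits a $q$-convex norm.*

(b) (Xu, 1991) *A suitable multiple $k$ of the $q$-th power of a $q$-convex norm satisfies*
$$k(y)\ge k(x)+\langle x^*,y-x\rangle+\|y-x\|^q\quad\text{for all }x,y\in X,\ x^*\in\partial k(x).\tag{2}$$

We refer to Pisier (2016) for Rademacher type and cotype and for UMD spaces. If $X^*$ has type $p>1$, then $X$ has cotype $p/(p-1)$. The space $X$ is UMD if, for every $r\in(1,\infty)$, there is $\beta_r$ such that
$$\mathbb E\Big\|\sum\varepsilon_iD_i\Big\|^r\le\beta_r^r\,\mathbb E\Big\|\sum D_i\Big\|^r$$
for all finite martingale difference sequences $(D_i)$ and all signs $\varepsilon_i$. Averaging over the signs and using Theorem 1(a), one sees that a UMD space of cotype $q$ admits a $q$-convex norm.

**Theorem 2** (Maurey & Pisier, 1976) *Let $Y$ be an infinite dimensional Banach space and let $p$ be the supremum of its types. Then $Y$ contains a 2-isomorphic copy of $\ell_p^N$ for every $N$.*

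## 2. D.c. functions and φ-convexifiable functions

**Definition 1** *A function is d.c. on an open convex set if it is the difference of two continuous convex functions on that set. It is locally d.c. if it is d.c. on a ball around each point.*

**Definition 2** *Let $\varphi\in\mathcal C$. The function $f$ is $\varphi$-convexifiable at $\bar x$ with respect to $\bar x^*\in\partial^Ff(\bar x)$ if there are $\delta,C>0$ such that, for each $r\in(0,1]$, there exist convex functions $g_r,h_r$ on $B(\bar x,\delta)$ with*
$$|g_r|,\,|h_r|\le C\varphi(r)/r^2\quad\text{and}\quad g_r-h_r\le f\quad\text{on }B(\bar x,\delta),$$
$$f\le g_r-h_r+C\varphi(r)\quad\text{on }\operatorname{dom}T_\delta.$$

If $f$ is $C^1$, then $\operatorname{dom}T_\delta$ is a neighborhood of $\bar x$, so the definition asks for uniform approximation on a ball.

Put
$$\Delta f(x,d)=\tfrac12\big(f(x+d)+f(x-d)\big)-f(x).$$
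Consider a finite set of words $\nu$ in the letters $+,-$ which contains the empty word and is closed under taking initial segments. Assume that each word has either both successors $\nu+,\nu-$ (an *inner node*) or none (a *leaf*). A *tree in $B$* is a family of points $x_\nu\in B$, indexed by such a set, with $x_{\nu\pm}=x_\nu\pm d_\nu$ at each inner node. Sums involving $d_\nu$ run over the inner nodes, and $|\nu|$ is the length of $\nu$. For every function $k$,
$$\sum_\nu2^{-|\nu|}\Delta k(x_\nu,d_\nu)=\sum_{\nu\text{ leaf}}2^{-|\nu|}k(x_\nu)-k(x_\emptyset).\tag{3}$$
Define the extended-valued seminorm
$$V(f,B)=\sup\Big\{\sum_\nu2^{-|\nu|}|\Delta f(x_\nu,d_\nu)|:\ (x_\nu)\text{ is a tree in }B\Big\}.$$

The next proposition is the extremal construction of Pisier (1975) and Burkholder (1981). Kalton, Konyagin & Veselý (2008) used it for d.c. functions.

**Proposition 1** *Let $B$ be a ball and let $c(x,d)\ge0$ be defined whenever $x\pm d\in B$. The following are equivalent:*

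(i) *the sums $\sum2^{-|\nu|}c(x_\nu,d_\nu)$ are bounded over all trees in $B$;*

(ii) *there is a bounded convex function $k$ on $B$ with $\Delta k\ge c$.*

*Proof.* (ii)$\Rightarrow$(i) follows from (3). Conversely, let $-k(x)$ be the supremum of the sums over the trees in $B$ with root $x$. Then $k$ is bounded. Joining two trees with roots $x\pm d$ gives $\Delta k(x,d)\ge c(x,d)$. A bounded midpoint convex function on $B$ is convex and continuous. ∎

**Corollary 1** *If $f$ is continuous on a ball $B$ and $V(f,B)<\infty$, then $f$ is d.c. on $B$. If $f$ is d.c. on $B$, then $V(f,B')<\infty$ for some concentric ball $B'$.*

*Proof.* With $c=|\Delta f|$, the functions $k\pm f$ are continuous and convex, which proves the first assertion. If $f=g-h$, choose $B'$ on which $g+h$ is bounded, and use $|\Delta f|\le\Delta(g+h)$. ∎

**Corollary 2** *If a polynomial $P$ is d.c. on some ball, then $V(P,B)<\infty$ for every ball $B$. If this holds for all members of a closed linear space of polynomials of degree at most $m$, then on that space*
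$$V(P,B(0,1))\le C\sup_{B(0,1)}|P|.$$

*Proof.* Let $V(P,B(x_0,\rho))<\infty$ and write $P(x_0+\cdot)=\sum P_i$, with $P_i$ homogeneous of degree $i$. For $0<t\le1$ we have $V(\sum t^iP_i,B(0,\rho))<\infty$. Linear combinations over several values of $t$ give $V(P_i,B(0,\rho))<\infty$ for each $i$. By homogeneity this holds for every radius. The second assertion follows from the Banach–Steinhaus theorem, since $V(\cdot,B(0,1))$ is a supremum of continuous seminorms. ∎

The following passage from a convex function to a norm is standard; compare Borwein, Guirao, Hájek & Vanderwerff (2009).

**Corollary 3** *If $X$ admits no 2-convex norm, then the sums $\sum2^{-|\nu|}\|d_\nu\|^2$ are unbounded over the trees in any given ball.*

*Proof.* Otherwise, after scaling, Proposition 1 gives a bounded convex $k$ on $B(0,1)$ with $\Delta k(x,d)\ge\|d\|^2$. We may take $k$ even with $k(0)=0$, so that $k(x)\ge\|x\|^2$. The set $D=\{k\le1/16\}$ is a symmetric convex neighborhood of $0$, and $\|x\|\le1/4$ on $D$.

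Let $L\ge1$ be a Lipschitz constant of $k$ on $B(0,1/2)$. For $x,y\in D$ we have
$$k\big((x+y)/2\big)\le1/16-\|x-y\|^2/4.$$
Hence $D$ contains the ball with center $(x+y)/2$ and radius $\|x-y\|^2/(4L)$. The gauge of $D$ is therefore a 2-convex norm. ∎

## 3. Convexification of φ-regular functions

In this section $\varphi\in\mathcal C$, and
$$\lambda(t):=\varphi(t)/t^2\quad\text{is nonincreasing on }(0,\infty).\tag{4}$$
This covers $\varphi(t)=t^p$ for $1<p\le2$. By convexity, $\omega(t):=\varphi(t)/t$ is nondecreasing, and it tends to $0$ as $t\to0$. For $L\ge1$,
$$\varphi(t/L)\le\varphi(t)/L,\qquad\lambda(t/L)\le L\lambda(t).\tag{5}$$

Let $\mathcal D$ be the space of functions $F(\xi_1(x),\dots,\xi_N(x))$, where $\xi_i\in X^*$ and $F\in C^\infty(\mathbb R^N)$ is bounded together with each of its derivatives. Let $\mathcal E_\varphi$ be the closure of $\mathcal D$ in the Banach space of $C^1$ functions with finite norm
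$$\|f\|_\varphi=\sup|f|+\sup\|f'\|+\sup_{x\ne y}\frac{\|f'(x)-f'(y)\|}{\omega(\|x-y\|)}.$$
This norm is finite on $\mathcal D$ because $\omega(t)\ge\varphi(1)\min\{t,1\}$. For $f\in\mathcal E_\varphi$,
$$|f(x+d)-f(x)-f'(x)d|\le\|f\|_\varphi\,\varphi(\|d\|),\qquad|\Delta f(x,d)|\le\|f\|_\varphi\,\varphi(\|d\|).\tag{6}$$
In particular, $f$ is $\varphi$-regular at every point. If $\varphi(t)=t^2$, the members of $\mathcal E_\varphi$ are $C^2$ with bounded, uniformly continuous second derivative.

Smooth bump functions need not exist on $X$, so we do not try to separate the nodes of a tree by bumps. Instead we place fast oscillations along its edges. The cut-off functions depend on finitely many coordinates, and their derivatives become negligible as the frequency grows.

**Proposition 2** *Suppose that $X$ admits no 2-convex norm, and let $\rho,K>0$. There are $\ell\in(0,1]$ and $u\in\mathcal D$, with $\|u\|_\varphi\le11$, having the following property. If $B$ is any ball of radius $\rho$ and $k$ is a convex function on $B$ such that*
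$$\Delta k(x,d)\ge|\Delta u(x,d)|-\varphi(\ell)\quad\text{whenever }\|d\|=\ell,\ x\pm d\in B,\tag{7}$$
*then $\sup_Bk-\inf_Bk\ge K\lambda(\ell)$.*

*Proof.* By Corollary 3, choose a tree in $B(0,\rho/2)$ with $\sum2^{-|\nu|}a_\nu^2\ge4K$, where $a_\nu=\|d_\nu\|$. Nodes with $a_\nu=0$ are ignored below. Let $E$ be the finite dimensional span of the tree and let $\Pi:X\to E$ be a bounded projection. Choose a lattice $\Lambda\subset E$ such that each point of $E$ is at distance less than $\rho/2$ from $\Lambda$.

Choose pairwise nonparallel unit vectors $e_j$ such that each $d_\nu$ equals $\pm a_\nu e_{j(\nu)}$. Choose $\xi_j\in X^*$ with $\|\xi_j\|=\xi_j(e_j)=1$, and put
$$I_\nu=\{x_\nu+te_{j(\nu)}:\ |t|\le a_\nu/2\}.$$
If $j(\nu)\ne j(\mu)$, the set $I_\nu\cap(I_\mu+\Lambda)$ is finite. Let $J_\nu\subset I_\nu$ be a finite union of closed segments, of total length at least $3a_\nu/4$, which avoids all these finite sets.

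The compact sets $K_j=\bigcup_{j(\nu)=j}J_\nu$ have pairwise disjoint images in the torus $E/\Lambda$. So there are $\Lambda$-periodic $C^\infty$ functions $\chi_j:E\to[0,1]$ with pairwise disjoint supports and with $\chi_j=1$ on $K_j$. Define
$$u(x)=\varphi(\ell)\sum_j\chi_j(\Pi x)\cos\big(\pi\xi_j(x)/\ell\big).$$
The supports are disjoint and the $\chi_j$ do not depend on $\ell$. Hence, as $\ell\to0$,
$$|u|\le\varphi(\ell),\qquad\|u'\|\le(\pi+o(1))\,\omega(\ell),\qquad\|u''\|\le(\pi^2+o(1))\,\lambda(\ell).$$
For small $\ell$ and $t=\|x-y\|$, it follows that
$$\|u'(x)-u'(y)\|\le10\min\{\omega(\ell),\lambda(\ell)t\}\le10\,\omega(t).$$
Thus $\|u\|_\varphi\le11$ for small $\ell$.

Let $B=B(x_0,\rho)$. There is $z$ with $\Pi z\in\Lambda$ and $\|z-x_0\|<\rho/2$, so the tree $(z+x_\nu)$ lies in $B$. Fix $\nu$ and write $j=j(\nu)$, $a=a_\nu$. On $z+J_\nu$ we have $u=\varphi(\ell)\cos(\pi\xi_j/\ell)$.

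If $\ell$ is small enough, independently of $z$, there are at least $a/(2\ell)$ points $x$ such that
$$\xi_j(x)\in\ell\mathbb Z\quad\text{and}\quad[x-\ell e_j,x+\ell e_j]\subset z+J_\nu.$$
At each of them $|\Delta u(x,\ell e_j)|=2\varphi(\ell)$, so $\Delta k(x,\ell e_j)\ge\varphi(\ell)$ by (7).

Consider the convex function $\kappa(t)=k(z+x_\nu+te_j)$. At each of these points, the slope of $\kappa$ over consecutive intervals of length $\ell$ increases by at least $2\varphi(\ell)/\ell$. Therefore $\kappa'(t)-\kappa'(-t)\ge a\lambda(\ell)$ for almost every $t\in(a/2,a)$, and
$$\Delta k(z+x_\nu,d_\nu)=\frac12\int_0^a\big(\kappa'(t)-\kappa'(-t)\big)\,dt\ge\frac{a^2\lambda(\ell)}4.$$
Multiply by $2^{-|\nu|}$, sum over $\nu$ and apply (3). ∎

**Theorem 3** *Let $X$ be a Banach space and let $\varphi\in\mathcal C$ satisfy (4). The following are equivalent:*

(i) *$X$ admits a 2-convex norm;*

(ii) *every lower semicontinuous function which is $\varphi$-regular at $\bar x$ with respect to $\bar x^*$ is $\varphi$-convexifiable at $\bar x$ with respect to $\bar x^*$;*

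(iii) *the functions in $\mathcal E_\varphi$ which are $\varphi$-convexifiable at one point at least form a nonmeager subset of $\mathcal E_\varphi$.*

*Proof.* (i)$\Rightarrow$(ii). Let $k$ satisfy (2) with $q=2$, and let (1) hold, with $t\ge1$ as we may assume. By (4),
$$\varphi(t\sigma)\le t^2\varphi(\sigma)\le t^2\varphi(r)+t^2\lambda(r)\sigma^2\quad\text{for all }\sigma\ge0.$$
Put $h_r=t^2\lambda(r)k$. For $(x,x^*)\in\operatorname{gph}T_\delta$, $z^*\in\partial h_r(x)$ and $y\in B(\bar x,\delta)$, inequalities (1) and (2) give
$$f(y)+h_r(y)\ge f(x)+h_r(x)+\langle x^*+z^*,y-x\rangle-t^2\varphi(r).\tag{8}$$
Let $g_r(y)$ be the supremum of the right-hand side over all such $x,x^*,z^*$. Then $g_r$ is convex and $g_r-h_r\le f$. Taking $x=y$ shows that $f\le g_r-h_r+t^2\varphi(r)$ on $\operatorname{dom}T_\delta$.

Since $f(x)$ and $x^*$ are bounded on $\operatorname{gph}T_\delta$, we have $g_r\le C+h_r$. The pair $(\bar x,\bar x^*)$ gives $g_r\ge-C(1+\lambda(r))$. As $\lambda(r)\ge\varphi(1)>0$ for $r\le1$, the required bounds follow.

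(ii)$\Rightarrow$(iii) follows from (6) and Baire's theorem.

(iii)$\Rightarrow$(i). Suppose that (i) fails. For $N\ge1$, let $A_N$ consist of those $f\in\mathcal E_\varphi$ for which some ball $B$ of radius $1/N$ carries, for every $r\in(0,1]$, convex functions $g_r,h_r$ with
$$|g_r|,\,|h_r|\le N\lambda(r),\qquad|f-g_r+h_r|\le N\varphi(r).$$
The set in (iii) is contained in $\bigcup_NA_N$. We show that each $A_N$ is nowhere dense.

Fix $f_0=F(\xi_1,\dots,\xi_n)\in\mathcal D$ and $\varepsilon\in(0,1)$. On a ball $B(x_0,1/N)$, a fixed multiple $k_0$ of $\sum_i\xi_i(\cdot-x_0)^2$ satisfies $\Delta k_0\ge|\Delta f_0|$ and $0\le k_0\le C_0$, where $C_0$ does not depend on $x_0$. Put $L=4N/\varepsilon$ and take $u,\ell$ from Proposition 2 with
$$\rho=1/N,\qquad K>\big(4NL+C_0/\varphi(1)\big)/\varepsilon.$$

Suppose that $f=f_0+\varepsilon u+e$ belongs to $A_N$, where $\|e\|_\varphi<\varepsilon/2$. Let $B$ be the corresponding ball and take $r=\ell/L$. By (5), $|f-g_r+h_r|\le\varepsilon\varphi(\ell)/4$ on $B$. Together with (6) for $e$, this yields
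$$\varepsilon|\Delta u(x,d)|\le\Delta(g_r+h_r+k_0)(x,d)+\varepsilon\varphi(\ell)\quad\text{if }\|d\|=\ell,\ x\pm d\in B.$$
Thus $k=(g_r+h_r+k_0)/\varepsilon$ satisfies (7). But by (5) its oscillation on $B$ is at most
$$\big(4NL\lambda(\ell)+C_0\big)/\varepsilon<K\lambda(\ell),$$
a contradiction.

So $A_N$ misses the ball of $\mathcal E_\varphi$ with center $f_0+\varepsilon u$ and radius $\varepsilon/2$. That ball lies within $12\varepsilon$ of $f_0$. Since $\mathcal D$ is dense, $A_N$ is nowhere dense. ∎

**Corollary 4** *For a Banach space $X$ the following are equivalent:*

(i) *$X$ admits a 2-convex norm;*

(ii) *whenever a lower semicontinuous $f$ is prox-regular at $\bar x$ with respect to $\bar x^*$, there are $\delta>0$ and a d.c. function on $B(\bar x,\delta)$ which minorizes $f$ and equals $f$ on $\operatorname{dom}T_\delta$;*

(iii) *every $f:X\to\mathbb R$ with Lipschitz derivative is d.c. on $X$;*

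(iv) *every $C^2$ function $f:X\to\mathbb R$ with bounded, uniformly continuous second derivative is d.c. on some ball.*

*Proof.* For $\varphi(t)=t^2$, inequality (8) holds without its last term, which gives (i)$\Rightarrow$(ii). If $f'$ is $L$-Lipschitz and $k$ satisfies (2) with $q=2$, then $f+Lk$ is convex, so (i)$\Rightarrow$(iii). Each of (ii) and (iii) implies (iv). Finally, (iv) implies statement (iii) of Theorem 3 for $\varphi(t)=t^2$, with $g_r,h_r$ independent of $r$. ∎

**Remark 1** If $X$ has no 2-convex norm, we obtain a prox-regular $C^2$ function $f$ such that $f+k$ is convex on no ball, whatever the continuous convex function $k$. This applies to $L^p[0,1]$ for $2<p\le\infty$, although all quadratic forms on these spaces are d.c.

## 4. Convexification of smoother functions

The oscillations of Proposition 2 are unbounded in every Hölder norm of order $s>2$, and for such orders the answer changes. We first reduce the problem to polynomials. The stopping procedure below is of the kind used for the variation of martingales (see Pisier & Xu, 1988).

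**Theorem 4** *Suppose that $X$ admits a $q$-convex norm and that $s=m+\alpha>q$. The following are equivalent:*

(i) *every polynomial of degree at most $m$ on $X$ is locally d.c.;*

(ii) *every function of class $H^s$ on an open subset of $X$ is locally d.c.*

*Proof.* Only (i)$\Rightarrow$(ii) needs proof. By Corollary 2, translation and dilation, there is $C$ such that
$$V(P,B')\le C\sup_{B'}|P|\tag{9}$$
for all balls $B'$ and all polynomials of degree at most $m$.

Let $P_a$ be the Taylor polynomial of $f$ of order $m$ at $a$. After a translation and a dilation, we may assume that
$$|f(y)-P_a(y)|\le L\|y-a\|^s\quad\text{for }a,y\in B(0,3).\tag{10}$$
We show that $V(f,B)<\infty$ for $B=B(0,1/2)$. Fix a tree in $B$. The constants below do not depend on it.

Define sets of nodes $S_0\subset S_1\subset\cdots$ as follows. Put $S_0=\{\emptyset\}$. Going down from the root, put $\nu$ in $S_j$ if $\nu\in S_{j-1}$, or if $\|x_\nu-x_\mu\|>2^{-j}$, where $\mu$ is the last strict ancestor of $\nu$ in $S_j$.

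For any node $\nu$, let $\mu$ be the last node of $S_j$ on the path from the root to $\nu$, with $\nu$ included. We say that $\nu$ belongs to the *$j$-block* of $\mu$, and we put $a_j(\nu)=x_\mu$. Then $\|x_\nu-a_j(\nu)\|\le2^{-j}$, and $a_{j-1}$ is constant on each $j$-block.

The inner nodes in the $j$-block of $\mu$, together with their successors, form a tree with root $x_\mu$. Let $k$ satisfy (2). By (2) and (3),
$$\sum_{\nu\text{ in the block}}2^{-|\nu|}\Delta k(x_\nu,d_\nu)\ge\sum_\eta2^{-|\eta|}\|x_\eta-x_\mu\|^q,$$
where $\eta$ runs over the leaves of this tree. Summed over all $j$-blocks, the left-hand sides give at most the oscillation of $k$ on $B$. Each $\eta\in S_j\setminus S_{j-1}$ occurs as a leaf with $\|x_\eta-x_\mu\|>2^{-j}$. The total weight of $S_j\setminus S_{j-1}$ is therefore at most $C2^{jq}$, and consequently
$$\sum_{\mu\in S_j}2^{-|\mu|}\le C2^{jq}.\tag{11}$$

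For an inner node with $d_\nu\ne0$, define $n(\nu)$ by $2^{-n(\nu)-1}<\|d_\nu\|\le2^{-n(\nu)}$, and write
$$f=\big(f-P_{a_{n(\nu)}(\nu)}\big)+P_{x_\emptyset}+\sum_{j=1}^{n(\nu)}\big(P_{a_j(\nu)}-P_{a_{j-1}(\nu)}\big).$$
We estimate the contributions of the three parts to $\sum2^{-|\nu|}|\Delta f(x_\nu,d_\nu)|$. By (10), the first contributes at most $C\sum2^{-|\nu|}\|d_\nu\|^s$. This is bounded by (2) and (3), since $s>q$. The second contributes a bounded amount by (9) and (10).

For the third, fix $j\ge1$ and $\mu\in S_j$. On the $j$-block of $\mu$, the $j$-th summand is the single polynomial $R_\mu=P_{x_\mu}-P_{a_{j-1}(\mu)}$. By (10),
$$|R_\mu|\le C2^{-js}\quad\text{on }B_\mu=B(x_\mu,4\cdot2^{-j}).$$
If a node and one of its successors both lie in the block, then the step at that node has norm at most $2^{1-j}$. Hence the inner nodes of the block with $\|d_\nu\|\le2^{1-j}$, if there are any, form with their successors a tree in $B_\mu$ with root $x_\mu$. They include all nodes of the block with $n(\nu)\ge j$. By (9), the contribution of $R_\mu$ is at most $C2^{-|\mu|}2^{-js}$.

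By (11), the third part contributes at most $C\sum_j2^{-j(s-q)}<\infty$. Corollary 1 completes the proof. ∎

For quadratic forms, the next statement is due to Kalton, Konyagin & Veselý (2008).

**Proposition 3** *On a UMD space, every polynomial of degree at most 3 is d.c. on every ball.*

*Proof.* Let $b$ be a bilinear form, let $D_i\in X$, and choose signs $\sigma_i$ with $\sigma_ib(D_i,D_i)\ge0$. With independent random signs $\varepsilon_i$,
$$\sum|b(D_i,D_i)|=\mathbb E_\varepsilon\,b\Big(\sum\varepsilon_i\sigma_iD_i,\sum\varepsilon_iD_i\Big)\le\|b\|\,\mathbb E_\varepsilon\Big\|\sum\varepsilon_iD_i\Big\|^2.$$
A tree in a ball $B$, completed by zero steps, is a martingale $M_0,\dots,M_n$ with differences $D_i$. If $\deg P\le3$, then $\Delta P(x,d)=\frac12P''(x)(d,d)$ and $P''$ is affine. So $P''(x_\nu)$ is the average of $P''$ over the leaves below $\nu$, and
$$\sum_\nu2^{-|\nu|}|\Delta P(x_\nu,d_\nu)|\le\frac12\,\mathbb E\sum_i|P''(M_n)(D_i,D_i)|\le\frac12\,\beta_2^2\,(\operatorname{diam}B)^2\sup_B\|P''\|.$$
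Apply Corollary 1. ∎

In degree 4 this fails. Let $L_n$ be the space of functions on $[0,1)$ which are constant on the dyadic intervals of length $2^{-n}$, with the Lebesgue norms $\|\cdot\|_p$. The polynomial constructed below reflects the unboundedness of triangular truncation (Kwapień & Pełczyński, 1970). Its cut-off version is estimated by the Bellman function method (see Nazarov, Treil & Volberg, 1999).

**Proposition 4** *Let $2<s=m+\alpha\le4$. For each $n\ge1$ there are a 4-homogeneous polynomial $P_n$ on $L_n$, a function $F_n\in C^\infty(L_n)$, and a tree in $L_n$ whose leaves are $\pm1$-valued functions, such that:*

(a) *$|P_n(x)|\le\|x\|_4^4$, and $F_n=P_n$ on the set $\{\|x\|_\infty\le1\}$, which contains the tree;*

(b) *$\sum2^{-|\nu|}|\Delta P_n(x_\nu,d_\nu)|\ge\sqrt n/4$;*

(c) *$F_n^{(m)}$ is $\alpha$-Hölder on $(L_n,\|\cdot\|_s)$, with a constant depending only on $s$.*

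*Proof.* Let $I$ run over the dyadic intervals of length $2^{-j}$, $0\le j<n$. Write $\langle y\rangle_I$ for the mean of $y$ on $I$. With $I_-,I_+$ the left and right halves of $I$, put $D_Iy=\frac12(\langle y\rangle_{I_-}-\langle y\rangle_{I_+})$. Fix $\theta\in C^\infty(\mathbb R)$ with $\theta=1$ on $(-\infty,1]$ and $\theta=0$ on $[2,\infty)$. For signs $\sigma_I=\sigma_j$ depending only on $|I|=2^{-j}$, define
$$P_n(x)=\sum_I\sigma_I|I|\,\big(D_I(x^2)\big)^2,\qquad F_n(x)=\sum_I\sigma_I|I|\,\theta\big(\langle x^2\rangle_I\big)\big(D_I(x^2)\big)^2.$$
Let $A_1,\dots,A_{2^n}$ be the dyadic intervals of length $2^{-n}$, from left to right. The tree consists of the points $x_\nu=\sum_{i\le|\nu|}\nu_i\mathbf 1_{A_i}$ with $|\nu|\le2^n$. Assertion (a) follows from Bessel's inequality for the Haar system and the choice of $\theta$.

*Proof of* (b). We have $x_\nu^2=\mathbf 1_{[0,t)}$ with $t=|\nu|2^{-n}$, so
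$$P_n(x_\nu)=\sum_{j<n}\sigma_jG_j(t),\qquad G_j(t)=2^{-j}\operatorname{dist}(2^jt,\mathbb Z)^2.$$
The sum in (b) is the variation of this Takagi-type function along the grid $2^{-n}\mathbb Z\cap[0,1]$. Each $G_j$ has variation $1/2$ along the grid. For random signs and real numbers $b_j$, Khintchine's inequality gives
$$\mathbb E\Big|\sum_{j<n}\sigma_jb_j\Big|\ge\frac12\Big(\sum_{j<n}b_j^2\Big)^{1/2}\ge\frac1{2\sqrt n}\sum_{j<n}|b_j|.$$
Applying this to each increment shows that the expected variation is at least $\sqrt n/4$. Fix signs for which (b) holds.

*Proof of* (c). For $x,u\in L_n$, let $Z_I=(y_I,v_I,w_I)$ be the mean of $(x^2,xu,u^2)$ on $I$, and let $(a_I,b_I,c_I)=D_I(x^2,xu,u^2)$. Put
$$R_I(x,u)=a_I^2+\frac{b_I^2}{w_I}+\frac{c_I^2}{w_I^2}\quad\text{if }y_I\le2\text{ and }w_I>0,$$
and $R_I(x,u)=0$ otherwise. We claim that
$$\sum_I|I|\,w_I^{s/2}R_I(x,u)\le C_s\|u\|_s^s.\tag{12}$$

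On the convex cone $\Omega=\{(y,v,w):y,w\ge0,\ v^2\le yw\}$ define
$$\Psi(y,v,w)=\Phi\Big(w+\frac{v^2}{1+y},\,y\Big),\qquad\Phi(W,y)=W^\gamma(1+y)^{-\beta},$$
where $\gamma=s/2>1$ and $\beta=(\gamma-1)/2$. Then $0\le\Psi\le(2w)^{s/2}$. For $W>0$ we have $\Phi_W>0$, $\Phi_{WW}>0$ and
$$\det\Phi''=\gamma\beta(\gamma-1-\beta)\frac{\Phi^2}{W^2(1+y)^2}>0.$$
Let $\dot W$ be the derivative of $w+v^2/(1+y)$ in a direction $(a,b,c)$. For $w>0$, the second derivative of $\Psi$ in that direction is
$$\Phi''\big((\dot W,a),(\dot W,a)\big)+\frac{2\Phi_W}{1+y}\Big(b-\frac{va}{1+y}\Big)^2.$$
This is positive unless $a=b=c=0$. So $\Psi$ is convex on $\Omega$, and its Hessian is uniformly positive definite on the compact set
$$\Omega_0=\Omega\cap\{y\le3,\ 1/2\le w\le3/2\}.$$

Suppose that $Z=(y,v,1)$ with $y\le2$, and that $Z\pm H\in\Omega$. The segment $[Z-H/2,Z+H/2]$ then lies in $\Omega_0$, so
$$\Delta\Psi(Z,H)\ge\Delta\Psi(Z,H/2)\ge c_s|H|^2.$$
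Using the homogeneity $\Psi(y,tv,t^2w)=t^s\Psi(y,v,w)$ for $t>0$, we obtain, for every $I$,
$$\Delta\Psi\big(Z_I,(a_I,b_I,c_I)\big)\ge c_s\,w_I^{s/2}R_I(x,u).$$
Multiply by $|I|$ and sum. The left-hand side telescopes to at most $\int\Psi(x^2,xu,u^2)\le2^{s/2}\|u\|_s^s$. This proves (12).

Now let
$$g_I(\tau)=\theta(y_I+2\tau v_I+\tau^2w_I)\,(a_I+2\tau b_I+\tau^2c_I)^2,$$
so that $F_n(x+\tau u)=\sum\sigma_I|I|g_I(\tau)$. For $1\le i\le4$,
$$|g_I^{(i)}(\tau)|\le C\,w_I^{i/2}R_I(x+\tau u,u).\tag{13}$$
It is enough to check this at $\tau=0$. If $y_I>2$ or $w_I=0$, the derivatives vanish. Otherwise $|v_I|\le\sqrt{2w_I}$, so the $l$-th derivative of the first factor is $O(w_I^{l/2})$. The $l$-th derivative of $a_I+2\tau b_I+\tau^2c_I$ at $0$ is at most $2w_I^{l/2}R_I^{1/2}$ in absolute value. Leibniz's rule gives (13).

Consider the remainder $r_I=g_I(1)-\sum_{i\le m}g_I^{(i)}(0)/i!$. We use
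$$|r_I|\le\int_0^1|g_I^{(m+1)}|\quad\text{if }w_I\le1,\qquad|r_I|\le|g_I^{(m)}(0)|+\int_0^1|g_I^{(m)}|\quad\text{if }w_I>1.$$
Since $m<s\le m+1$, in both cases (13) yields
$$|r_I|\le Cw_I^{s/2}\Big(R_I(x,u)+\int_0^1R_I(x+\tau u,u)\,d\tau\Big).$$
Write $\mathcal T_x(u)=\sum_{i\le m}F_n^{(i)}(x)u^i/i!$. By (12),
$$|F_n(x+u)-\mathcal T_x(u)|\le C_s\|u\|_s^s\quad\text{for all }x,u.$$
The polynomial $u\mapsto\mathcal T_{x+h}(u)-\mathcal T_x(h+u)$ is therefore bounded by $C_s\|h\|_s^s$ for $\|u\|_s\le\|h\|_s$. Its part of degree $m$ is $(F_n^{(m)}(x+h)-F_n^{(m)}(x))u^m/m!$. Hence
$$\|F_n^{(m)}(x+h)-F_n^{(m)}(x)\|\le C_s\|h\|_s^{s-m},$$
which is (c). ∎

**Theorem 5** *Let $2<s\le4$, and let $X$ be a Banach space whose dual has no type $p>s/(s-1)$. Then some function of class $H^s$ on $X$ is d.c. on no ball centered at $0$. For $s=3$ it can be chosen of class $C^3$. For $s=4$ it can be chosen to be a 4-homogeneous polynomial which is d.c. on no ball.*

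*Proof.* The space $X$ is infinite dimensional. By Theorem 2, there are $p\le s/(s-1)$ and linear maps $J_n:L_n\to X^*$ with
$$\tfrac12\|y\|_p\le\|J_ny\|\le\|y\|_p.$$
Let $Q_n:X\to L_n$ be the restriction of the adjoint of $J_n$, and let $p'\ge s$ be the exponent conjugate to $p$. Then $\|Q_nx\|_s\le\|Q_nx\|_{p'}\le\|x\|$, and $Q_n(B(0,3))$ contains the closed unit ball of $\|\cdot\|_{p'}$.

Lift the leaves of the tree of Proposition 4 to $B(0,3)$, and define the other nodes by averaging. This gives a tree in $B(0,3)$ which $Q_n$ maps onto the original one. Hence
$$V(P_n\circ Q_n,B(0,3))\ge\sqrt n/4,\qquad V(F_n\circ Q_n,B(0,3))\ge\sqrt n/4.\tag{14}$$

If $s=4$, the polynomials $P_n\circ Q_n$ are bounded by 1 on the unit ball. The conclusion follows from (14), homogeneity and Corollary 2, applied to the space of 4-homogeneous polynomials.

If $s<4$, consider the Banach space of $C^m$ functions on $X$ which vanish at $0$ together with their first $m$ derivatives and whose $m$-th derivative is $\alpha$-Hölder on $X$. Its norm is the Hölder constant. Let $\mathcal H$ be the closure of its $C^\infty$ members. For $s=3$, the norm of a smooth member is $\sup\|f'''\|$, so $\mathcal H\subset C^3(X)$.

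For each integer $i\ge1$, the functions $x\mapsto F_n(Q_n(3ix))$ form a bounded sequence in $\mathcal H$, by (a) and (c) of Proposition 4. By (14), $V(\cdot,B(0,1/i))$ is unbounded on this sequence. The Banach–Steinhaus theorem gives a residual set of $f\in\mathcal H$ with $V(f,B(0,1/i))=\infty$ for all $i$. Apply Corollary 1. ∎

**Theorem 6** *Let $X$ be a UMD space and let $s>2$. The following are equivalent:*

(i) *$X$ has cotype $q$ for some $q<\min\{s,4\}$;*

(ii) *every function of class $H^s$ on an open subset of $X$ is locally d.c.*

*For integer $s$, one may replace $H^s$ by $C^s$ in* (ii). *For $s\ge4$, these statements are also equivalent to:*

(iii) *every 4-homogeneous polynomial on $X$ is d.c. on some ball.*

*Proof.* Put $s_0=\min\{s,4\}$. If (i) holds, then $X$ admits a $q$-convex norm. Since $H^s\subset H^{s_0}$, Proposition 3 and Theorem 4, applied with $s_0$, give (ii). The statement for $C^s$ and statement (iii) follow.

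If (i) fails, then $X^*$ has no type $p>s_0/(s_0-1)$. Theorem 5, applied with $s_0$, provides a counterexample to each of the other statements. ∎

**Corollary 5** *Let $X=L^p(\mu)$ be infinite dimensional, $1\le p\le\infty$. All real-valued functions of a given class on $X$ are locally d.c. exactly in the following ranges.*

| Class | Range of $p$ |
|---|---|
| $C^{1,1}$, or $C^2$ | $1<p\le2$ |
| $H^s$ with $2<s<4$ | $1<p<s$ |
| $C^3$ | $1<p<3$ |
| $H^4$, $C^4$, $C^\infty$, or polynomials | $1<p<4$ |

*Proof.* The space $X$ admits a 2-convex norm exactly when $1<p\le2$. The first line follows from Corollary 4, statements (ii) and (iv). For $1<p<\infty$, the space is UMD and its best cotype is $\max\{p,2\}$, so Theorem 6 gives the other lines. For $p=1$ and $p=\infty$, the dual has no type greater than 1, and Theorem 5 applies with $s=4$. ∎

**Remark 2** Theorems 3 and 5 require no UMD assumption. In Theorem 6, that assumption is used only for the sufficiency of (i). Outside the UMD class we do not have a full characterization for $s>2$. In particular, we do not know whether statement (ii) of Theorem 6 forces a Banach space to be superreflexive.
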